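# On the Convergence of Broyden's Method Without Majorizing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Dennis's Kantorovich-type theorem for Broyden's method with unit steps, for systems with a Lipschitz continuous Jacobian. The constants and radii are those of the original theorem. One lemma on the Jacobian approximations allows a geometric series to replace the majorizing sequence, and an explicit geometric error bound results. The same update identity gives the local convergence theorem in a few lines.

**1. Introduction.** J. E. Dennis [6, Theorem 3] gave conditions at the starting point under which a system $F(x)=0$ of $N$ equations in $N$ unknowns has a locally unique root to which Broyden's method [2] converges. Our aim is to prove this theorem more simply, including its assertions on existence, uniqueness and the chord iteration.

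Starting from a vector $x_0$ and a matrix $B_0$, the method with unit steps is

$$B_ns_n=-F(x_n),\qquad x_{n+1}=x_n+s_n, \tag{1}$$

$$B_{n+1}=B_n+\frac{(y_n-B_ns_n)s_n^T}{s_n^Ts_n},\qquad y_n=F(x_{n+1})-F(x_n). \tag{2}$$

If some $x_n$ is a root, the method stops and we regard all further steps as zero.

Dennis bounds the deterioration of $B_n$, constructs a nonlinear scalar recurrence, proves that it converges, and then proves that it majorizes $\{x_n\}$. He obtains existence and uniqueness from a separate theorem on Newton-like methods. Semilocal theorems in more general settings were later given by Chen [5] and by Argyros and George [1], among others. I know those two papers only from their abstracts, and I know no earlier proof of Dennis's theorem simpler than his own.

The proof below compares $B_n$ with the mean of the Jacobian over the $n$th step. An update never moves $B_n$ away from this mean, so the error grows only as far as the mean itself moves. This estimate, made in Section 2, is sharp enough to show that the steps shrink by a fixed ratio. Dennis's radius is then the sum of a geometric series. Section 3 contains this argument and the local theorem [6, Theorem 5]. Section 4 explains why the estimates of [6] do not permit the same shortcut.

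The ingredients are known. The projection form of the update goes back to [3], [4], and its formulation with mean Jacobians appears, for example, in [9]. Its norm-decreasing property is recorded in [10, Proposition 1]. Induction with a fixed ratio is customary in local analyses, where a root is given [4], [6], [7]. The compactness argument used for the chord iteration is Edelstein's [8]. The contribution here is to combine them so as to reach the full semilocal theorem with no loss in its constants. No result of these papers is assumed.

**2. A Bound for the Jacobian Approximations.** Let $F$ be continuously differentiable on an open convex set $D_0\subset\mathbb R^N$ containing $x_0$, and let $J$ be its Jacobian. We use the Euclidean norm and the induced matrix norm, and $N(x,r)$ is the open ball of radius $r$ about $x$. We write $J\in\mathrm{Lip}_K D_0$ if $\|J(x)-J(y)\|\le K\|x-y\|$ for all $x,y\in D_0$.

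For a nonzero step with endpoints in $D_0$, put

$$A_k=\int_0^1J(x_k+ts_k)\,dt,\qquad P_k=\frac{s_ks_k^T}{s_k^Ts_k}.$$

Then $P_k$ is an orthogonal projection and $y_k=A_ks_k$. Hence (1) and (2) give

$$F(x_{k+1})=(A_k-B_k)s_k,\qquad B_{k+1}-A_k=(B_k-A_k)(I-P_k). \tag{3}$$

LEMMA 1. *Let $J\in\mathrm{Lip}_K D_0$ and $\|B_0-J(x_0)\|\le\delta$. Suppose that (1) and (2) have produced $x_0,\dots,x_{n+1}\in D_0$ by nonzero steps of total length at most $r$. Then, with $v=\delta+Kr$,*

$$\|F(x_{n+1})\|\le v\|s_n\|,\qquad \|B_{n+1}-B_0\|\le 2v.$$

*Proof.* The mean $A_k$ is within $\frac12K\|s_k\|$ of both $J(x_k)$ and $J(x_{k+1})$. Therefore

$$\|B_0-A_0\|+\|A_0-A_1\|+\dots+\|A_{n-1}-A_n\|\le v, \tag{4}$$

and in particular $\|B_0-A_n\|\le v$. By (3), $\|B_{k+1}-A_k\|\le\|B_k-A_k\|$, so

$$\|B_{k+1}-A_{k+1}\|\le\|B_k-A_k\|+\|A_k-A_{k+1}\|\qquad(k<n).$$

Summing and using (4), we get $\|B_{n+1}-A_n\|\le\|B_n-A_n\|\le v$. The first assertion now follows from (3). The second holds because $B_0$ and $B_{n+1}$ are both within $v$ of $A_n$. ∎

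**3. The Kantorovich-Type Theorem.** If $J\in\mathrm{Lip}_K D_0$, then $F$ is Lipschitz on bounded subsets of $D_0$. It therefore extends continuously to the closure $D$ of $D_0$, and we regard it as defined there.

THEOREM 1. *Let $J\in\mathrm{Lip}_K D_0$ with $K>0$. Let $B_0$ have an inverse $H_0$, and let*

$$\|J(x_0)-B_0\|\le\delta,\qquad\|H_0\|\le\beta,\qquad\|H_0F(x_0)\|\le\eta.$$

(a) *Suppose that $\beta\delta<1$, $h'=\beta K\eta/(1-\beta\delta)^2\le\frac12$ and $N(x_0,r_0')\subset D_0$, where*

$$r_0'=\frac{1-\sqrt{1-2h'}}{\beta K}(1-\beta\delta),\qquad r_1'=\frac{1+\sqrt{1-2h'}}{\beta K}(1-\beta\delta).$$

*Then $F$ has a root $x^*\in D$ with $\|x^*-x_0\|\le r_0'$, and it has no other root in $D\cap N(x_0,r_1')$. From any $x_0'\in D_0\cap N(x_0,r_1')$, the chord iteration $x_{n+1}'=x_n'-H_0F(x_n')$ converges to $x^*$ provided that it is defined, that is, stays in $D$. It does stay in $D$ if $N(x_0,\|x_0'-x_0\|)\subset D_0$.*

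(b) *Suppose also that $3\beta\delta<1$, $h=\beta K\eta/(1-3\beta\delta)^2\le\frac18$ and $N(x_0,r_0)\subset D_0$, where*

$$r_0=\frac{1-\sqrt{1-8h}}{4\beta K}(1-3\beta\delta).$$

*Then Broyden's method (1), (2) is well defined, stays in $D_0$, and converges to $x^*$. Moreover,*

$$\|x_n-x^*\|\le q^nr_0,\qquad q=3\beta\delta+2\beta Kr_0<1.$$

This is Theorem 3 of [6] with an error bound added. The Lipschitz hypothesis and the definition of $h'$ are misprinted there, and are read as in Theorem 2 of that paper.

Part (a) spells out two points that [6] leaves tacit: the root may lie on the boundary of $D_0$, and the chord iterates must be defined. Neither can be avoided. Take $F(x)=x^2+x+\frac3{16}$ on $D_0=(-\frac14,1)$, with $x_0=\delta=0$, $B_0=\beta=1$, $K=2$ and $\eta=\frac3{16}$. Then $r_0'=\frac14$ and $r_1'=\frac34$. The root is $-\frac14$, and the chord step from $\frac12$ lands at $-\frac7{16}\notin D$.

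*Proof.* Replace $F(x)$ by $H_0F(x_0+x)$ and $B_n$ by $H_0B_n$. This only translates the iterates, and it replaces $K,\delta$ by $\beta K,\beta\delta$. We may thus assume that $x_0=0$, $B_0=I$ and $\beta=1$.

(a) Write $a=r_0'$, $b=r_1'$ and $Tx=x-F(x)$. Let $m(x,y)$ be the mean of the norm over the segment from $x$ to $y$. Integrating $\|T'(x)\|\le\delta+K\|x\|$ gives, on $D_0$ and by continuity on $D$,

$$\|Tx-Ty\|\le\bigl(\delta+Km(x,y)\bigr)\|x-y\|. \tag{5}$$

Taking $y=0$, we find for $x\in D$ that

$$\|Tx\|\le\eta+\delta\rho+\tfrac12K\rho^2=\rho+\tfrac12K(\rho-a)(\rho-b)\le\rho\quad\text{if }\|x\|\le\rho,\ a\le\rho\le b. \tag{6}$$

Next let $x\ne y$ be points of $D$ with $\|y\|\le a$, and with either $\|x\|<b$ or $\|x\|\le a$. Then $m(x,y)<\frac12(a+b)$, by the triangle inequality in the first case and by strict convexity of the ball in the second. Since $\delta+\frac12K(a+b)=1$, such points satisfy

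$$\|Tx-Ty\|<\|x-y\|. \tag{7}$$

By (6), $T$ maps the ball $\|x\|\le a$ into itself. Let $x^*$ minimize $\|x-Tx\|$ on this ball. Then $Tx^*=x^*$, since otherwise $Tx^*$ would give a smaller value by (7). So $x^*$ is a root, and (7) with $y=x^*$ gives uniqueness.

Put $\rho=\max(a,\|x_0'\|)$. By (6), the chord iterates $x_{n+1}'=Tx_n'$ have norm at most $\rho$ as long as they are defined. In particular, they stay in $D$ if $N(0,\|x_0'\|)\subset D_0$. When they stay in $D$, the distances $\|x_n'-x^*\|$ decrease to a limit $d$ by (7). A cluster point $z$ satisfies $\|Tz-x^*\|=d=\|z-x^*\|$. Then (7) forces $z=x^*$, so $d=0$.

(b) We may assume $F(x_0)\ne0$. Put $v=\delta+Kr_0$, so that $q=2v+\delta$. The number $r_0$ solves $2Kr^2-(1-3\delta)r+\eta=0$ and satisfies $4Kr_0\le1-3\delta$. These two facts say that

$$\eta=(1-q)r_0,\qquad 4v-1\le\delta.$$

As $\delta<\frac13$, we have $v<\frac13$. Hence both $q$ and $\theta=v/(1-2v)$ lie in $(0,1)$, and

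$$\theta=2v+(4v-1)\theta\le2v+\delta=q.$$

We claim that every step is defined and that $\|s_n\|\le q^n\eta$. This holds for $n=0$. Suppose that it holds for $s_0,\dots,s_n$ and that the method has not stopped. The total length of these steps is less than $\eta/(1-q)=r_0$. So $x_0,\dots,x_{n+1}\in D_0$, and Lemma 1 gives $\|B_{n+1}-I\|\le2v<1$. Thus $\|B_{n+1}z\|\ge(1-2v)\|z\|$ for all $z$. Hence $B_{n+1}$ is invertible and, by Lemma 1 again,

$$\|s_{n+1}\|\le\frac{\|F(x_{n+1})\|}{1-2v}\le\theta\|s_n\|\le q^{n+1}\eta.$$

This proves the claim.

Consequently $x_n$ tends to a limit $\bar x$, with $\|x_n-\bar x\|\le q^n\eta/(1-q)=q^nr_0$. Either the method stops at a root or $\|F(x_{n+1})\|\le v\|s_n\|\to0$, so $F(\bar x)=0$. Finally, $\|\bar x\|\le r_0<(1-\delta)/K\le b$, so $\bar x=x^*$ by (a). ∎

Dennis's local theorem [6, Theorem 5] assumes a Lipschitz condition only at the root, so it needs its own proof. The following is the usual argument [4], [6], [7], with the bookkeeping collected in one nonincreasing quantity.

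THEOREM 2. *Let $x^*\in D_0$ be a root of $F$ at which $J$ is invertible. Let $\|J(x^*)^{-1}\|\le\beta$, and let $\|J(x)-J(x^*)\|\le K\|x-x^*\|$ on $D_0$. If $x_0\in N(x^*,\epsilon)\subset D_0$ and*

$$\|B_0-J(x^*)\|+2K\|x_0-x^*\|\le\frac1{3\beta},$$

*then Broyden's method (1), (2) is well defined and $\|x_{n+1}-x^*\|\le\frac12\|x_n-x^*\|$ for all $n$.*

*Proof.* Normalize as before, this time so that $x^*=0$, $J(x^*)=I$ and $\beta=1$. Put $V_n=\|B_n-I\|+2K\|x_n\|$, and suppose that $V_n\le\frac13$ and $\|x_n\|<\epsilon$. Then $B_n$ is invertible. Integration gives $\|x_n-F(x_n)\|\le\frac12K\|x_n\|^2$, so

$$\tfrac23\|x_{n+1}\|\le\|B_nx_{n+1}\|=\|(B_n-I)x_n+x_n-F(x_n)\|\le V_n\|x_n\|\le\tfrac13\|x_n\|.$$

Thus $\|x_{n+1}\|\le\frac12\|x_n\|$. If the method has not stopped, then $\|A_n-I\|\le K\|x_n\|$, and (3) reads

$$B_{n+1}-I=(B_n-I)(I-P_n)+(A_n-I)P_n.$$

The first term of $V_n$ therefore rises by at most $K\|x_n\|$, while the second falls by at least that much. So $V_{n+1}\le V_n$, and the induction continues. ∎

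Theorem 4 and Corollary 5 of [6] follow as well, because $\|B_0-J(x^*)\|\le\|B_0-J(x_0)\|+K\|x_0-x^*\|$.

**4. Concluding Remarks.** Take $\beta=1$. After steps of total length $t$, the estimates in [6] are

$$\|B_n-J(x_n)\|\le\delta+\tfrac32Kt,\qquad\|B_n^{-1}\|\le\bigl(1-2\delta-\tfrac52Kt\bigr)^{-1}.$$

When $h=\frac18$, the product of these bounds at $t=r_0$ is exactly $1$. They therefore give no fixed contraction ratio, and the majorizing sequence in [6] serves to track $t$ from step to step. The corresponding product from Lemma 1 is $\theta$, which is at most $(1+\delta)/(2-2\delta)<1$ throughout the range of Theorem 1(b).

This is why the scalar recurrence, the proof of its convergence and the proof of majorization can all be dropped. It also explains why the error bound remains geometric at $h=\frac18$, where Dennis's quadratic has a double root and his majorizing sequence converges only sublinearly. Part (a) enters the proof of (b) only in its last sentence, so Lemma 1 and one induction already show that Broyden's method converges to a root.
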